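# The stability limit of spikes super-resolution with few Fourier measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to leading order in the exponent, the worst-case noise amplification when $k$ spikes with separation $\epsilon$ in $[-1,1]^d$ are recovered from $m$ weighted Fourier measurements. Here $k$ and $d$ are fixed, and errors are measured in a Gaussian kernel norm at the scale of $\epsilon$. For all frequencies, weights and decoders, the amplification is at least of order $\epsilon^{-(2k-1)d/m}$. For $m>m_0=16k^2(2k+d)$, random Fourier sampling with the ideal decoder achieves $\epsilon^{-(2k-1)d/(m-m_0)}$ up to logarithms. Under a band limit with super-resolution factor $\Lambda$, and for $m$ above a constant, the sharp threshold for reaching the minimax rate $\Lambda^{2k-1}$ is $d\ln(1/\epsilon)/\ln\Lambda$ measurements.**

## I. Introduction

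Traonmilin, Keriven, Gribonval and Blanchard [14] showed that, for fixed $k$ and $d$, a sum of $k$ Diracs with separation $\epsilon$ can be stably recovered from $O(\log(1/\epsilon))$ random Fourier measurements. Later work improved the dependence on $d$ [7], removed the weights [2], treated convex decoders [11] and sharpened the analogous results on a grid [3]. These guarantees all keep the logarithmic factor and do not apply to fewer measurements.

A second line of work imposes a band limit and shows that noise is then amplified by the super-resolution factor to the power $2k-1$ [6], [4], [9], [1], [5]. There the whole band is observed or regularly sampled. The question of which samplings preserve this rate is explicitly left aside in [4].

In this paper, we show how far the number of measurements can be reduced in both settings. A lower bound, valid for any frequencies, gives the price in stability of going below $\log(1/\epsilon)$. Our main result is that the random operator of [14] pays asymptotically no more. In particular, we obtain the exact leading constant in the number of measurements needed for a prescribed large amplification.

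## II. Stability of recovery from $m$ frequencies

Fix $k,d\ge1$ and let $0<\epsilon\le1/k$. We write $|\cdot|$ for the Euclidean norm, and $X\lesssim Y$ when $X\le CY$ with $C$ depending only on $k$ and $d$. The model $\Sigma_{k,\epsilon}$ consists of the measures $\sum_{l=1}^k a_l\delta_{t_l}$ with $a_l\ge0$, $t_l\in[-1,1]^d$ and $|t_l-t_{l'}|\ge\epsilon$ for $l\ne l'$.

Errors are measured by $\|x\|_h=\|h\star x\|_2$, where $h$ is the Gaussian of width $r=\epsilon/(2.4(\ln k+10))$, the largest width allowed in [14]. We normalize $h$ so that $\langle\delta_t,\delta_{t'}\rangle_h=e^{-|t-t'|^2/(4r^2)}$. With $\hat x(\omega)=\int e^{j\langle\omega,t\rangle}dx(t)$, we compare the following operators.

- **Arbitrary Fourier operators:** $Ax=(w_i\hat x(\omega_i))_{i=1}^m$, with any $\omega_i\in\mathbb R^d$ and any $w_i\ge0$ such that $\sum w_i^2=1$.
- **Random weighted Fourier sampling $A_R$:** given $\sigma\ge r$, take $\omega_i=\xi_i/\sigma$ and $w_i\propto1/c(\xi_i)$, where $c(\xi)=\sqrt{2+|\xi|^2+|\xi|^4}$. The $\xi_i$ are independent with density $p(\xi)\propto c(\xi)e^{-|\xi|^2/2}$. We also allow $p$ to be uniform on the unit ball, which enforces $|\omega_i|\le1/\sigma$.

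The super-resolution factor is $\Lambda=\sigma/r\ge1$, and the case $\Lambda=1$ is the one covered by [14]. The noise amplification of $A$ is
$$\kappa(A)=\sup_{x\ne x'\in\Sigma_{k,\epsilon}}\frac{\|x-x'\|_h}{\|A(x-x')\|_2}.$$
For $x_0\in\Sigma_{k,\epsilon}$, any minimizer $x^*$ of $\|Ax-(Ax_0+e)\|_2$ over $\Sigma_{k,\epsilon}$ (the ideal decoder) satisfies $\|x^*-x_0\|_h\le2\kappa(A)\|e\|_2$. No decoder has a constant smaller than $\kappa(A)$, as the data $A(x+x')/2$ show.

The restricted isometry property (RIP) gives $\kappa=O(1)$ for $m$ of order $k^2d\,\mathrm{polylog}(k,d)\log(1/\epsilon)$ [7]. The method of [8] uses a number of samples independent of $\epsilon$, for a fixed signal and with an error bound polynomial in $1/\epsilon$. Our lower bound combines Dirichlet's box principle with the classical finite difference example of super-resolution (see [6], [4]), which is also the source of its second assertion.

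**Theorem 1.** *Every Fourier operator with $m$ frequencies satisfies*
$$\kappa(A)\ge\Big(\frac{(k\epsilon)^{-d/m}}{4\pi}\Big)^{2k-1}.\tag{1}$$
*If $|\omega_i|\le1/\sigma$ for all $i$, then also $\kappa(A)\ge(\sigma/\epsilon)^{2k-1}$.*

The difficulty is to show that nothing is much worse than this example. The Turán–Nazarov inequality [10] and a union bound over supports lead only to the exponent $(2k-1)^2d/m$.

We borrow from Nazarov's proof the idea of removing exponentials by differentiation, and from inverse Littlewood–Offord theory [13] the idea of sorting supports by their additive structure. The new ingredient is an exact balance between the two. Supports with $\rho$ free generators occur in about $\epsilon^{-\rho d}$ ways, but they allow $\rho$ spikes to be removed by a single derivative. Each spike therefore costs $\epsilon^{-d/m}$.

**Theorem 2.** *Let $m>m_0:=16k^2(2k+d)$, and set*
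$$\Theta=\max\{\Lambda,\epsilon^{-d/m}\},\qquad S=\Theta^{m/(m-m_0)}.$$
*With probability at least $1-e^{-m}/S$,*
$$\kappa(A_R)\lesssim\big(S\ln(eS)\big)^{2k-1}.\tag{2}$$

By Theorem 1, every operator with band limit $1/\sigma$ has $\kappa(A)\gtrsim\Theta^{2k-1}$. When the frequencies are unrestricted, we obtain the following.

**Corollary 1.** *(i) Let $m(\epsilon,K)$ be the least number of frequencies of a Fourier operator with $\kappa(A)\le K$. If $K\to\infty$ and $\ln K=o(\ln(1/\epsilon))$, then*
$$m(\epsilon,K)=(1+o(1))\,\frac{(2k-1)\,d\,\ln(1/\epsilon)}{\ln K}.$$
*(ii) Fix $m>m_0$ and take $\sigma=r$. For almost every draw of $(\xi_i)$, all limit points of $\ln\kappa(A_R)/\ln(1/\epsilon)$ as $\epsilon\to0$ lie between $(2k-1)d/m$ and $(2k-1)d/(m-m_0)$.*

When the band limit is the dominant constraint, the losses in (2) can be removed.

**Theorem 3.** *Let $\gamma>0$, $\Lambda>1$ and $m_*=d\ln(1/\epsilon)/\ln\Lambda$. There is $C=C(k,d,\gamma)$ such that, if $m\ge\max\{C,(1+\gamma)m_*\}$, then*
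$$\kappa(A_R)\le C\Lambda^{2k-1}$$
*with probability at least $1-e^{-m/C}$. If $m\le m_*/(1+\gamma)$, every Fourier operator has $\kappa(A)\gtrsim\Lambda^{(1+\gamma)(2k-1)}$.*

The threshold $m_*$ does not involve $k$. When $\Lambda$ is a fixed power of $1/\epsilon$, a bounded number of random frequencies reaches the same rate as the whole band. All our upper bounds also hold for real amplitudes of arbitrary sign.

## III. Proofs

Throughout, $n=2k$.

### A. Proof of Theorem 1

Let $N=\lfloor(k\epsilon)^{-d/m}\rfloor\ge\frac12(k\epsilon)^{-d/m}$, and cut the circle into $N$ equal arcs. The set $\epsilon\mathbb Z^d\cap[0,1/k]^d$ has more than $N^m$ points. So for two of them, the phases $\langle\omega_i,\cdot\rangle$ fall in the same arc for every $i$. Their difference $\tau$ satisfies $|\tau|\ge\epsilon$, $\|\tau\|_\infty\le1/k$ and $|e^{j\langle\omega_i,\tau\rangle}-1|\le2\pi/N$. Put
$$z=\sum_{l=0}^{n-1}(-1)^l\binom{n-1}{l}\delta_{(l-k)\tau}.$$
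The positive and negative parts of $z$ belong to $\Sigma_{k,\epsilon}$. Since $|\hat z(\omega)|=|e^{j\langle\omega,\tau\rangle}-1|^{n-1}$, we have $\|Az\|_2\le(2\pi/N)^{n-1}$. Since $|\tau|\ge24r$, diagonal dominance gives
$$\|z\|_h^2\ge\Big(1-2\sum_{l\ge1}e^{-144l^2}\Big)\sum_l\binom{n-1}{l}^2\ge1.$$
This proves (1). For the second assertion take $\tau=(\epsilon,0,\dots,0)$. ∎

### B. Configurations and their rank

From now on $r$ is the unit of length, while $\epsilon$ keeps its original numerical value. The spikes of a signal are then $24$-separated and lie in $[-T,T]^d$, with $24\le T\lesssim1/\epsilon$. The frequencies are $\omega_i=\xi_i/\Lambda$, and
$$c_i:=c(\xi_i)\ge\max(1,|\omega_i|,|\omega_i|^2),\qquad w_i\ge\frac1{c_i\sqrt m}.$$

Let $\Gamma\ge\max(8,\Lambda^{n-1})$ be a parameter, on which implicit constants never depend. Set
$$\mu=1/\Gamma,\qquad R=2n^n\Gamma,\qquad H=\lceil n^2R\Gamma\rceil,\qquad\mathcal G=\mu^2d^{-1/2}\mathbb Z^d.$$

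A *configuration* is a tuple $t=(t_1,\dots,t_u)$, $1\le u<n$, of nonzero points of $\mathcal G\cap[-3T,3T]^d$. A *relation* of $t$ is a vector $q\in\mathbb Z^u$ with
$$\|q\|_\infty\le H,\qquad\Big|\sum_l q_lt_l\Big|\le\Lambda.$$
Let $W\subset\mathbb R^u$ be the orthogonal complement of the set of relations. The *rank* of $t$ is $\rho=\dim W$.

**Lemma 1.** *The number of configurations of rank $\rho$ is $\lesssim T^{\rho d}\,\Gamma^{2(n-1)^2+(2n-1)d}$.*

*Proof.* Choose $u-\rho$ independent relations, in $\lesssim\Gamma^{2u^2}$ ways. Choose $\rho$ indices such that deleting the corresponding columns of the relation matrix leaves it invertible. Then $t$ is determined by its $\rho$ points with these indices and by the $u-\rho$ sums $\sum_lq_lt_l$. Each point has $\lesssim(T\Gamma^2)^d$ possible values. Each sum lies in $\mathcal G$ and has $\lesssim(\Lambda\Gamma^2)^d$ possible values. We conclude with $\Lambda^{n-1}\le\Gamma$. ∎

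To each configuration we attach a direction $v\in[-n,n]^u$ and a cost $\chi(t)$.

**Positive rank.** Among the minimizers of $\sum_l|1-v_l|$ over $v\in W$, choose one with the most coordinates equal to $1$. Comparison with $v=0$ gives $|1-v_l|\le n-1$.

*At least $\rho$ coordinates of $v$ equal $1$.* Otherwise some nonzero $v'\in W$ vanishes on all such coordinates. Along $v+sv'$, the objective is affine near $s=0$, hence constant by minimality. It stays constant until a further coordinate reaches $1$, which contradicts the choice of $v$. We set $\chi(t)=\epsilon^{-\rho d/m}$.

**Rank zero.** Let $t_*$ be a longest point of $t$, and set
$$y=\frac{t_*}{|t_*|\max(|t_*|,1/4)},\qquad v_l=\langle y,t_l\rangle,\qquad\chi(t)=1+\Lambda|y|.$$
Then $|y|\le4$ and $|v_l|\le1$. If $|t_*|\ge1/4$, the coordinate of $v$ corresponding to $t_*$ equals $1$.

In both cases,
$$\chi(t)\lesssim\Theta^{\max(\rho,1)}.\tag{3}$$

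### C. The cost of one derivative

Fix a configuration $t$ with direction $v$, and amplitudes $a\in[-R,R]^{u+1}$. For $\theta\in\mathbb R^u$ define
$$F(\theta)=a_0+\sum_{l=1}^ua_le^{j\theta_l},\qquad DF(\theta)=\sum_{l=1}^uv_la_le^{j\theta_l},\qquad\Psi=1+\frac{|DF|}{|F|+\mu}.$$
Write $\theta(\omega)=(\langle\omega,t_l\rangle)_l$, and put $f(\omega)=F(\theta(\omega))$ and $Df(\omega)=DF(\theta(\omega))$.

**Lemma 2.** *For every $\theta$, $\int_0^{1/n}\Psi(\theta+sv)\,ds\lesssim\ln\Gamma$.*

*Proof.* We first recall a classical fact. A nonzero real combination $\phi$ of functions $\cos\nu s$ and $\sin\nu s$, involving exactly $N$ values $\nu\in(0,n]$, has fewer than $2N$ zeros in $[0,1/n]$. This is clear for $N=1$. In general, $\cos\nu s>0$ on this interval, and
$$\phi''+\nu^2\phi=\frac1{\cos\nu s}\Big(\cos^2(\nu s)\Big(\frac{\phi}{\cos\nu s}\Big)'\Big)'.$$
This operation removes one frequency and, by Rolle's theorem, at most two zeros. The fact follows by induction.

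Let $g(s)$ be the real or the imaginary part of $F(\theta+sv)$. Applying the fact to $g'$ shows that $g$ has at most $2n$ intervals of monotonicity. As $|g|\le nR$,
$$\int_0^{1/n}\frac{|g'|}{|g|+\mu}\,ds\le4n\ln(1+nR/\mu)\lesssim\ln\Gamma.$$
Since $\frac{d}{ds}F(\theta+sv)=jDF(\theta+sv)$, adding the bounds for the two parts proves the lemma. ∎

**Lemma 3.** *Let $\xi$ have density $p$. Then $\mathbb E\,\Psi(\theta(\xi/\Lambda))$ is $\lesssim\ln\Gamma$ if $\rho\ge1$, and $\lesssim\chi(t)\ln\Gamma$ if $\rho=0$.*

*Proof.* Take a nonzero, nonnegative, integrable function on $\mathbb R^d$ whose Fourier transform is supported in the unit ball, for example a product of rescaled Fejér kernels. Its convolution with $e^{-|\xi|}$ is $\gtrsim e^{-|\xi|}$, while $p(\xi)\lesssim e^{-|\xi|}$. A multiple $\psi$ of this convolution therefore satisfies
$$\int\psi\lesssim1,\qquad\hat\psi=0\text{ outside the unit ball},\qquad\psi(\xi)\ge\sup_{|\xi'-\xi|\le1}p(\xi').$$

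Suppose $\rho=0$. For $0\le s\le1/(n+\Lambda|y|)$, the substitution $\xi\mapsto\xi+s\Lambda y$ gives
$$\mathbb E\,\Psi(\theta(\xi/\Lambda))\le\int\psi(\xi)\,\Psi(\theta(\xi/\Lambda)+sv)\,d\xi.$$
Average over $s$ and apply Lemma 2.

Suppose $\rho\ge1$. If $\|\theta-\theta'\|_\infty\le1/H$, then $F$ and $DF$ each change by at most $\mu$ between $\theta$ and $\theta'$, so $\Psi(\theta)\le6\Psi(\theta')$. Let $\tilde\Psi$ be the convolution of $\Psi$ on the torus with a product of Fejér kernels of degree $H-1$. Each kernel is a probability density with mass at least $1/8$ on $[-1/H,1/H]$. Hence $\Psi\lesssim\tilde\Psi$.

Writing $\tilde\Psi_q$ for the Fourier coefficients of $\tilde\Psi$, we have
$$\int\psi(\xi)\,\tilde\Psi(\theta(\xi/\Lambda)+sv)\,d\xi=\sum_{\|q\|_\infty<H}\tilde\Psi_q\;\hat\psi\Big(\frac1\Lambda\sum_lq_lt_l\Big)\,e^{js\langle q,v\rangle}.$$
Only relations contribute, and they are orthogonal to $v$. The integral is therefore independent of $s$. At $s=0$ it bounds the expectation up to a constant. Its average over $s\in[0,1/n]$ is $\lesssim\ln\Gamma$ by Lemma 2, because $\tilde\Psi$ is an average of translates of $\Psi$. ∎

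For a function $\phi\ge0$ of the frequency, define the regularized geometric mean
$$M(\phi)=\prod_{i=1}^m\Big(\frac{\phi(\omega_i)}{c_i}+\mu\Big)^{1/m}.$$

**Lemma 4.** *Let $b=2n(n+d)$. With probability at least $1-e^{-m}/\Gamma$, we have $\prod_ic_i^{1/m}\lesssim\Gamma^{1/m}$ and, simultaneously for all configurations $t$ and all $a\in[-R,R]^{u+1}$,*
$$M(|f|+|Df|)\lesssim\chi(t)\,\Gamma^{b/m}(\ln\Gamma)\,M(|f|).\tag{4}$$

*Proof.* Restrict each amplitude to a $\mu/n^2$-net of $[-R,R]$, which leaves $\lesssim\Gamma^{2n}$ vectors $a$. By Lemma 1, the number $N_\rho$ of pairs $(t,a)$ with $t$ of rank $\rho$ is $\lesssim T^{\rho d}\Gamma^{b-1}$.

By independence and Markov's inequality, each pair satisfies
$$\prod_i\Psi(\theta(\omega_i))\le2ne^m\Gamma N_\rho\,(\mathbb E\Psi)^m$$
except with probability $1/(2ne^m\Gamma N_\rho)$. Likewise, $\prod_ic_i\le2e^m\Gamma(\mathbb Ec)^m$ except with probability $1/(2e^m\Gamma)$. There are at most $n$ ranks, so the total failure probability is at most $e^{-m}/\Gamma$.

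Since $c_i\ge1$,
$$M(|f|+|Df|)\le M(|f|)\prod_i\Psi(\theta(\omega_i))^{1/m}.$$
Lemma 3 now gives (4) on the net. Rounding arbitrary amplitudes to the net changes $f$ and $Df$ by at most $\mu$ each. It thus changes each side of (4) by a factor of at most $3$. ∎

### D. Proofs of Theorem 2 and Corollary 1

We work on the event of Lemma 4. Let $z=x-x'\ne0$ with $x,x'\in\Sigma_{k,\epsilon}$.

**Step 1: blocks.** Call two points of the support of $z$ a *pair* if their distance is at most $1/2$. Among any three support points, two come from the same signal. Hence every other support point is at distance at least $23$ from both points of a pair. The support thus splits into *blocks*, which are pairs or single points.

Define the *size* of a block $a\delta_t$ to be $|a|$. For a pair, label its points once and for all, and define the size of $a\delta_t+a'\delta_{t'}$ to be
$$|a+a'|+|a'|\,|t'-t|.$$
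Since $\|\delta_t-\delta_{t'}\|_h\le|t-t'|$, the size of a block bounds its norm.

We *normalize* $z$ so that its largest size is $1$, which gives $\|z\|_h\le n$. Choose a block of size $1$ as the *main block*, and translate its first point to the origin. This does not change $|\hat z|$.

**Step 2: discretization.** Consider a pair with $t'=t+\lambda\eta$, where $|\eta|=1$ and $\lambda<\mu$. Write it as $(a+a')\delta_t+a'(\delta_{t'}-\delta_t)$, and replace the second term by $(a'\lambda/\mu)(\delta_{t+\mu\eta}-\delta_t)$. The size is unchanged. By Taylor's formula, the Fourier transform changes by at most $\mu|\omega|^2$.

After treating all such pairs, all amplitudes are at most $2\Gamma$ in modulus. Now move every point to a nearest point of $\mathcal G$, at distance at most $\mu^2/2$. The Fourier transform changes by at most $n\mu|\omega|$.

The resulting transform is $f(\omega)=a_0+\sum_{l=1}^ua_le^{j\langle\omega,t_l\rangle}$, where either $u=0$ or $t$ is a configuration. It has the following properties.

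- The main block has size at least $1/2$.
- Every point outside the main block has length at least $1/4$.
- If the main block is a pair $\{0,t_1\}$, then $|t_1|\le1$ and $|t_l|\ge4$ for $l\ge2$.

Moreover $|f(\omega_i)|\le|\hat z(\omega_i)|+2n\mu c_i$. Comparing geometric, arithmetic and quadratic means gives
$$M(|f|)\le\|A_Rz\|_2+(2n+1)\mu.\tag{5}$$

**Step 3: elimination.** Start from $g=f$. While a point remains outside the main block, take the direction $v$ of the current configuration and replace $g$ by $g-Dg$. This multiplies $a_l$ by $1-v_l$ for $l\ge1$. Delete the indices with $v_l=1$.

If the current rank $\rho$ is positive, at least $\rho$ indices are deleted. The main block is unchanged: when it is a pair, $(1,0,\dots,0)$ is a relation, so $v_1=0$.

If the rank is zero, the longest point lies outside the main block and is deleted. A single main block is unchanged. For a pair we have $|v_1|\le|t_1|/4$, so the index $1$ survives. Its size changes by at most $|v_1a_1|(1+|t_1|)\le|a_1||t_1|/2$, which is at most half of that size.

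Each step thus deletes at least $\max(\rho,1)$ indices and multiplies amplitudes by at most $n$ in modulus. They remain in $[-R,R]$, so (4) bounds $M(|g-Dg|)$ at every step. At the end only the main block is left, with size at least $2^{-n}$.

If it is a single point, then $|g|\ge2^{-n}$. If it is a pair, its configuration has rank zero and $v_1=\min(1,4|t_1|)\ge|t_1|$. Hence $|Dg|\ge|a_1||t_1|$ and
$$2^{-n}\le|g(\omega_i)|+(1+|\omega_i|)|a_1||t_1|\le2c_i\big(|g(\omega_i)|+|Dg(\omega_i)|\big).$$
In this case we apply (4) once more and charge that application to the index $1$.

In both cases the last geometric mean is $\gtrsim\prod_ic_i^{-2/m}\gtrsim\Gamma^{-2/m}$. We have used (4) at most $n-1$ times. By (3), the product of the costs is $\lesssim\Theta^{n-1}$, because each index is charged at most once. Since $(n-1)b+2\le nb=m_0/2$, we obtain
$$M(|f|)\gtrsim\Theta^{-(n-1)}\,\Gamma^{-\beta}(\ln\Gamma)^{-(n-1)},\qquad\beta:=\frac{m_0}{2m}.\tag{6}$$

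**Step 4: choice of $\Gamma$.** We have $\beta<1/2$ and $\Theta=S^{1-2\beta}$. Take $\Gamma=C_1(S\ln(eS))^{n-1}$ with $C_1\ge8$. Using $\ln(eS)\le S$, we find
$$\Gamma^{1-\beta}\ge C_1^{1/2}\big(\Theta\ln(eS)\big)^{n-1},\qquad\ln\Gamma\le(\ln C_1+2n)\ln(eS).$$
So (6) gives $M(|f|)\gtrsim C_1^{1/2}(\ln C_1+2n)^{1-n}\mu$. For $C_1=C_1(k,d)$ large enough, $M(|f|)\ge(2n+2)\mu$. By (5), $\|A_Rz\|_2\ge\mu$ for every normalized $z$. Therefore $\kappa(A_R)\le n\Gamma$, which proves Theorem 2. ∎

*Proof of Corollary 1.* By (1),
$$m(\epsilon,K)\ge\frac{(n-1)d\ln(1/(k\epsilon))}{\ln K+(n-1)\ln(4\pi)}.$$
Conversely, fix $\gamma>0$ and take $\sigma=r$ and $m=m_0+\lceil(1+\gamma)(n-1)d\ln(1/\epsilon)/\ln K\rceil$. Then $S^{n-1}\le K^{1/(1+\gamma)}$, so (2) gives $\kappa(A_R)\le K$ for large $K$, with positive probability. This proves (i).

For (ii), in our units the operator is fixed and the model grows as $\epsilon$ decreases, so $\kappa(A_R)$ is monotone. Apply Theorem 1, and apply Theorem 2 with the Borel–Cantelli lemma along dyadic values of $\epsilon$. ∎

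### E. Proof of Theorem 3

Since $\epsilon^{-d/m}=\Lambda^{m_*/m}$, the last assertion follows from (1).

For the first, put $\gamma'=\min\{\gamma/(1+\gamma),1/(2n)\}$. Then $\epsilon^{-d/m}\le\Lambda^{1-\gamma'}$ and $\Theta=\Lambda$. Assume $m\ge nm_0/\gamma'$ and take $\Gamma=C_1\Lambda^{n-1}$. Normalize and translate $z$ as in Step 1, and let $\Lambda_0=\Lambda_0(k,d)$ be large.

**Case 1: $\Lambda\ge\Lambda_0$ and $z$ is supported in the ball of radius $L=2\Lambda^{\gamma'}$.** Let
$$P(t)=\prod_l\Big(1-\frac{\langle t_l,t\rangle}{|t_l|^2}\Big),$$
where the product runs over the support points outside the main block. These have length at least $1/2$, so the coefficients of $P$ are $\lesssim1$ in modulus.

If the main block is a single point, then $\deg P\le n-1$ and $|\int P\,dz|=1$. If it is $a_0\delta_0+a_1\delta_{t_1}$, then $\deg P\le n-2$ and
$$\int P(t)\frac{\langle t_1,t\rangle}{|t_1|}\,dz(t)=a_1|t_1|P(t_1),\qquad\int P\,dz=a_0+a_1+a_1(P(t_1)-1).$$
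Here $P(t_1)\gtrsim1$, $|P(t_1)-1|\lesssim|t_1|$, and the size is $1$. In either case, some moment of $z$ of order less than $n$ has modulus $\gtrsim1$. So the Taylor polynomial $Q$ of degree $n-1$ of $\xi\mapsto\hat z(\xi/\Lambda)$ has a coefficient of modulus $\gtrsim\Lambda^{1-n}$.

For $|\xi|\le1$ and $|t|\le L$, the Taylor remainder of $e^{j\langle\xi,t\rangle/\Lambda}$ and its gradient in $t$ are both bounded by $(L/\Lambda)^n$. All blocks have size at most $1$, so
$$|\hat z(\xi/\Lambda)-Q(\xi)|\le n(L/\Lambda)^n\lesssim\Lambda^{1/2-n}.$$

The monomials of degree less than $n$ have a positive definite Gram matrix with respect to $p$ restricted to the unit ball. Apply Hoeffding's inequality to the entries of its empirical version. Outside an event of probability at most $C_2e^{-m/C_2}$, with $C_2=C_2(k,d)$, the empirical matrix has least eigenvalue $\gtrsim1$. This event does not depend on $z$.

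Keep only the rows with $|\xi_i|\le1$, for which $c_i\le2$. If $\Lambda_0$ is large, $Q$ dominates the remainder on these rows in Euclidean norm, and $\|A_Rz\|_2\gtrsim\Lambda^{1-n}$.

**Case 2: all other situations.** If a support point lies outside the ball, the first configuration in Step 3 has $|t_*|\ge\Lambda^{\gamma'}$. Its cost is at most $\Lambda^{\rho-\gamma'}$ if $\rho\ge1$, and at most $2\Lambda^{1-\gamma'}$ if $\rho=0$. This improves (3) by a factor $\Lambda^{\gamma'}$, so (6) becomes
$$M(|f|)\gtrsim\Lambda^{\gamma'+1-n}\,\Gamma^{-\beta}(\ln\Gamma)^{1-n}.$$
If $\Lambda<\Lambda_0$, this bound follows directly from (6).

Since $\beta\le\gamma'/(2n)$, there is $C_3=C_3(k,\gamma)$ such that
$$\Gamma^\beta(\ln\Gamma)^{n-1}\le C_3\Gamma^{\gamma'/n}\le C_3C_1^{1/2}\Lambda^{\gamma'}.$$
Thus $M(|f|)\gtrsim C_1^{1/2}\mu/C_3$. For $C_1=C_1(k,d,\gamma)$ large enough, (5) gives $\|A_Rz\|_2\ge\mu=\Lambda^{1-n}/C_1$.

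As $\|z\|_h\le n$, the two cases prove the theorem. ∎

## IV. Comparison and perspectives

The factor $2k-1$ is specific to Fourier measurements. A standard two-stage random projection, as in [12], does better.

**Proposition 1.** *Fix $m>2k(d+1)$. As $\epsilon\to0$, there are linear maps $A$ into $\mathbb C^m$ with $\|A\delta_t\|_2\le1$ for all $t$ and*
$$\kappa(A)\le(1/\epsilon)^{\,kd/(m-2k(d+1))+o(1)}.$$

*Proof.* Constants may now depend on $m$. Take $\sigma=r$ and $m'=m_0+\lceil d\ln(1/\epsilon)\rceil$, for which $S\le e$. Section III-D provides a realization $A'$ of $A_R$ with $m'$ rows such that $\|A'z\|_2\gtrsim1$ for every normalized $z$. It also satisfies $\sum_iw_i^2c_i^2\le\prod_ic_i^{2/m'}\lesssim1$.

Take a new parameter $\Gamma\ge8$. Apply Step 2 without translating $z$, and round the amplitudes. This shows that the vectors $A'z$ have an $O(1/\Gamma)$-net, chosen among themselves, of cardinality $\lesssim T^{nd}\Gamma^{2n(d+1)}$.

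Let $G$ be a standard complex Gaussian $m\times m'$ matrix. Then $\|G\|\lesssim\sqrt{m'}$ with probability at least $3/4$. Each net point $y$ satisfies $\mathbb P(\|Gy\|_2\le\lambda)\lesssim\lambda^{2m}$. Take $\lambda=C\sqrt{m'}/\Gamma$ with $C$ large. The union bound succeeds for some $\Gamma=T^{kd/(m-n(d+1))+o(1)}$. Then $A=GA'/\|G\|$ satisfies $\|Az\|_2\ge1/\Gamma$ for every normalized $z$. ∎

For $k\ge2$ and large $m$, Fourier sampling thus needs asymptotically at least $2-1/k$ times as many measurements as general linear sampling to reach the same exponent.

Our constants depend on $k$ and $d$, so these results do not address the question in [14] of an RIP with nearly $kd$ measurements. They also concern signals in the model and an ideal decoder. Several questions remain. What is the exact exponent for fixed $m$, within the interval of Corollary 1? Can $m_0$ be lowered to $O(kd)$? Can an efficient decoder reach the threshold of Theorem 3?
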